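\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\barFDP}{\overline{\mathrm{FDP}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous false discovery proportion bounds for arbitrary selection rules via knockoffs and data-dependent closed testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study false discovery proportion bounds for sets that an algorithm selects after seeing all of the data, including the signs of the knockoff statistics. The algorithm must be fixed in advance, but is otherwise arbitrary. We first assume only that the null signs are independent fair coins given the non-null signs. For every algorithm that returns a fixed number of sets, or a ranking of the $p$ variables, we construct a closed testing procedure that is valid in finite samples. If the expected number of non-null variables with a negative sign is $o(p)$, it overstates the number of false discoveries in these sets, or along this ranking, by only $o(p)$. No sample splitting and no stability condition is needed, and an analogous result holds for independent null p-values. Next, we restrict to models in which no non-null sign is negative. There the number $K$ of sets may grow if $\log K=o(\sqrt p)$, but in general not if $\log K/\sqrt p\to\infty$. Finally, we show that the result fails for a single set if validity is also required when the non-null signs may depend on the null signs. The results are theoretical: our constants are too large for practical use.
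\end{abstract}

\section{Introduction}

\subsection{Simultaneous inference with knockoffs}

Let $N\subseteq[p]=\{1,\dots,p\}$ index the true null hypotheses. The false discovery proportion (FDP) of a set $R$ is $\FDP(R)=|N\cap R|/\max\{1,|R|\}$. A simultaneous FDP bound is a data-dependent function $\barFDP$ with
\begin{equation}\label{simul}
\Prob\big(\FDP(R)\le\barFDP(R),\ \forall R\subseteq[p]\big)\ge1-\alpha .
\end{equation}
Such bounds are obtained by closed testing (Genovese and Wasserman, 2006; Goeman and Solari, 2011; Goeman et al., 2021), or by interpolating from a family of reference sets (Blanchard et al., 2020).

Knockoff methods (Barber and Cand\`es, 2015; Cand\`es et al., 2018) produce statistics $W_1,\dots,W_p$ whose null signs are fair coins. Katsevich and Ramdas (2020) gave the first simultaneous FDP bound in this setting. Li et al.\ (2024) improved it uniformly, starting from the method of Janson and Su (2016), and embedded both bounds in closed testing. The reference sets of these methods are upper level sets of $W$, on which accurate bounds are available (see also Meah et al., 2024).

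An analyst may well select differently, for instance along a lasso path, by smoothing the statistics along the genome, or by fitting an empirical Bayes model. A simultaneous bound remains valid on the resulting sets, but it can equal $1$ when the true FDP is far smaller. One would like to adapt the local tests to the selection. The weights and critical values in Li et al.\ (2024) may be chosen after seeing $|W|$, but not after seeing the signs. They pose as an open problem the construction of optimal data-dependent local tests, noting that sample splitting can be suboptimal.

\subsection{Inference for arbitrary selection rules}

Existing approaches to general selection rules give up one of three things. The first is freedom from a model for the signals. Posterior calculations apply to any selection, but require a correct prior, such as a two-groups model (Efron et al., 2001) or a hidden Markov model (Perrot-Dock\`es et al., 2023). The second is access to the data: masking (Lei and Fithian, 2018) and sample splitting hide part of the data from the rule. The third is a statement about the realized error. Luo et al.\ (2024) allow any rule on the full data, and estimate its \emph{expected} FDP with non-negative bias. Their variance bound concerns the lasso with block-orthogonal designs.

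There is reason to doubt that all three can be kept. In the related problem of estimating the test error of a learning algorithm from its training sample, Gastpar et al.\ (2024) show that stable algorithms admit tight bounds and that certain unstable ones do not. We show that for knockoffs, to first order, instability is no obstacle.

\subsection{Outline of the paper and our contributions}

Our main result is Theorem~\ref{main} in Section~\ref{sec:main}. Consider any rule, fixed in advance, that maps the full data to a fixed number of sets. We construct bounds that are valid whenever the null signs are fair coins given the non-null signs. Whenever, in addition, the expected number of negative non-null signs is $o(p)$, the bounds exceed the realized numbers of false discoveries by $o(p)$. A valid bound falls below the truth with probability at most $\alpha$. So in this regime, and for sets of size proportional to $p$, the problem of optimal data-dependent local tests is solved to first order. Corollary~\ref{rank} gives the corresponding statement for an entire ranking and for p-values.

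The main difficulty is that nothing is assumed about the non-null signs. They may be deterministic and known to the rule, which can then tell the real data from resampled copies. We handle this with a comparison inequality for the posterior distributions of any two models that could have produced the same signs, one of which has no negative non-null signs (Lemma~\ref{compare}).

In Section~\ref{sec:limits} we study the limits of the result. Among models without negative non-null signs, we locate the largest number $K$ of data-dependent sets that can be treated at once: the threshold is at $\log K\asymp\sqrt p$. We also show that Theorem~\ref{main} becomes false if the null signs are only assumed to be fair coins marginally, without conditioning on the non-null signs. Section~\ref{sec:disc} lists open questions. All proofs are in the supplementary material.

\section{Preliminaries}

\subsection{The coin-flip property}

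Assume that $W_j\ne0$ for all $j$. Write $D_j=\mathrm{sign}(W_j)$, and let $M=\{j:D_j=-1\}$ be the set of negative variables. We condition throughout on side information $Z$, such as $|W|$. A \emph{model} is a joint distribution of $(N,M)$. Allowing $N$ to be random only adds mixtures of models with fixed $N$, and changes no guarantee.

\begin{definition}
A model has the \textbf{coin-flip property} if, given $N$ and $(D_j)_{j\notin N}$, the signs $(D_j)_{j\in N}$ are independent and uniform on $\{-1,1\}$. We write $\cC_p$ for the class of these models. A model in $\cC_p$ is \textbf{one-sided} if $M\subseteq N$ almost surely, and $\cO_p$ is the class of one-sided models.
\end{definition}

Knockoff statistics have the coin-flip property (Barber and Cand\`es, 2015; Cand\`es et al., 2018). For model-X knockoffs, swap exchangeability allows $Z$ to contain the response $Y$ and all unordered pairs $\{X_j,\tilde X_j\}$. Then $Z$ and $M$ determine $(X,Y)$, so every selection algorithm applied to the original data is a function of $Z$ and $M$.

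One-sided models also describe independent signs with $\theta_j=\Prob(D_j=-1)\le1/2$. Put each $j$ in a set $N^*$ independently with probability $2\theta_j$, and let $M$ be a uniform subset of $N^*$. Then $M$ has the right distribution, $N\subseteq N^*$, and $(N^*,M)$ is one-sided. In this case no valid method can do better than to bound $|N^*\cap R|$.

\subsection{Selection rules and closed testing}

A \emph{rule with $K$ sets} is any map that assigns to each $A\subseteq[p]$ sets $R_1(A),\dots,R_K(A)\subseteq[p]\setminus A$. It may depend on $Z$, which may include its random seed. We write
\[
R_k=R_k(M),\qquad V_k=|N\cap R_k|.
\]
A \emph{bound} is a vector $(B_1,\dots,B_K)$ computed from $M$ and independent randomization. It is \emph{valid} over a class of models if $\Prob(V_k\le B_k,\ \forall k)\ge1-\alpha$ for each of them. Interpolation then gives \eqref{simul} with
\begin{equation}\label{interp}
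\barFDP(R)=\frac{\min\{|R|,\ \min_k(B_k+|R\setminus R_k|)\}}{\max\{1,|R|\}} .
\end{equation}
Restricting rules to positive variables costs little. Formula \eqref{interp} counts selected negative variables as false discoveries, which is wrong for at most $|M\setminus N|$ of them.

A valid bound also defines valid local tests: reject the intersection hypothesis $H_I$ if
\[
\sum_{j\in I}\Ind\{j\in R_k\}>B_k\quad\text{for some }k .
\]
Closed testing with these tests is at least as good as \eqref{interp}. They are multi-weighted-sum tests in the sense of Li et al.\ (2024), except that the weights and the critical values now depend on the signs.

\subsection{Why the bound must depend on the rule}

Let $P_0$ be the one-sided model in which $N$ is a uniform subset of size $n=\lfloor p/2\rfloor$. Order the variables at random, and let $R$ consist of the first $n-|M|$ positive ones. Then $(M,R)$ and $(M,N\setminus M)$ have the same distribution. Hence every simultaneous bound that does not know the ordering has $\barFDP(R)=1$ with probability at least $1-\alpha-o(1)$. The true FDP of $R$ tends to $1/3$.

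\section{Simultaneous FDP bounds via knockoffs and data-dependent closed testing}\label{sec:main}

\subsection{Tight bounds for any rule}

\begin{theorem}\label{main}
For all $\alpha,\eps\in(0,1)$ and $K\ge1$ there is an integer $\Lambda=\Lambda(\alpha,\eps,K)$ with the following property. For every $p\ge\Lambda$ and every rule with $K$ sets, the output of Algorithm~\ref{alg1} satisfies, under every model in $\cC_p$,
\begin{align}
\Prob(V_k\le B_k,\ \forall k)&\ge1-\alpha,\label{valid}\\
\Prob(B_k\le V_k+\eps p,\ \forall k)&\ge1-\eps-\Lambda\,\frac{\E|M\setminus N|}{p}.\label{tight}
\end{align}
\end{theorem}

The sets $R_k$ are those that the rule selects on the observed data. The algorithm does not change them. It only evaluates the rule on other sign vectors in order to compute the bound.

\begin{algo}[Bounds for an arbitrary rule]\label{alg1}
\textbf{Input:} $M$ and the rule. \textbf{Parameters:} $\alpha,\eps,\Lambda$.
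\begin{enumerate}
\item Draw a uniform subset $S\subseteq[p]$ of size $\Lambda$.
\item Tabulate the rule on $S$ given by $A\mapsto\big(R_k((M\setminus S)\cup A)\cap S\big)_{k\le K}$, for $A\subseteq S$. Let $V^S_k=|N\cap R_k\cap S|$.
\item Using only this table, find a randomized bound $B^S$ with values in $\{0,\dots,\Lambda\}^K$ such that
\begin{enumerate}
\item $\Prob(V_k^S\le B_k^S,\ \forall k)\ge1-\alpha/2$ under all coin-flip models on $S$;
\item $\Prob(B_k^S\le V_k^S+\eps\Lambda/2,\ \forall k)\ge1-\eps/2$ under all one-sided models on $S$.
\end{enumerate}
\item Evaluate $B^S$ at $M\cap S$ and return $B_k=pB^S_k/\Lambda+\eps p/4$.
\end{enumerate}
\end{algo}

It suffices to impose (a) and (b) for the finitely many models with a fixed null set and fixed non-null signs. Step 3 is therefore a linear program. Its size, and the number $2^\Lambda$ of evaluations of the rule, do not depend on $p$. The substance of the theorem is that this program is feasible for \emph{every} table.

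\begin{proposition}\label{core}
Fix $\alpha,\eps\in(0,1)$ and $K\geq1$, and let $p$ be large enough in terms of these alone. Then every rule with $K$ sets has a bound with values in $\{0,\dots,p\}^K$ that is valid over $\cC_p$ and satisfies $\Prob(B_k\le V_k+\eps p,\ \forall k)\ge1-\eps$ under every model in $\cO_p$.
\end{proposition}

\subsection{Comparing the posteriors of two models}

By the minimax theorem, Proposition~\ref{core} reduces to a statement about one model $P$, under which the bound should be tight, and one model $Q$, under which it should be valid. The next lemma says that, wherever the signs do not strongly favor $Q$, the false discoveries under $Q$ do not exceed the posterior prediction of $P$ by much.

\begin{lemma}\label{compare}
Fix integers $a,K\ge1$. Let $Q\in\cC_p$, and let $P\in\cO_p$ give positive probability to every value of $M$. Put
\[
\pi_j(A)=P(j\in N\mid M=A),\qquad G=\{A:Q(M=A)\le e^{a-1}P(M=A)\}.
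\]
For every rule with $K$ sets,
\[
\frac1p\,\E_Q\Big[\Ind\{M\in G\}\max_k\Big(V_k-\sum_{j\in R_k}\pi_j(M)\Big)_+\Big]\le3a^{-1/4}+\sqrt{\frac{2\log(2K)}a}+o(1).
\]
The term $o(1)$ depends only on $a$ and $p$, and tends to zero as $p\to\infty$.
\end{lemma}

The idea is as follows. Turning $D_j$ negative multiplies the probability of the sign vector by exactly $\pi_j$ under $P$, an identity of the type introduced by Robbins (1956). Under $Q$, the factor is at least the corresponding posterior probability. If the posterior of $Q$ is the larger one at many coordinates, then flipping these coordinates pushes the log-likelihood ratio upward. But flipping null signs preserves $Q$, so no such drift is possible, unless the favorable coordinates themselves change quickly with the signs. We prevent this by revealing the null status of a few random variables.

The last device is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). We apply it at two widely separated scales, as in the strong regularity lemma of Alon et al.\ (2000). The principle that a likelihood ratio with a large gradient rarely lies in a bounded range is in the spirit of Eldan and Lee (2018).

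\subsection{Rankings and p-values}

Let $u_1,\dots,u_p$ be p-values. Assume that
\begin{equation}\label{pval}
\text{given $Z$ and $(u_j)_{j\notin N}$, the null p-values are i.i.d.\ uniform on $(0,1)$.}
\end{equation}
Let a ranking of the variables be computed from $(Z,u)$ by any measurable function fixed in advance, and let $T_i$ be the set of its first $i$ variables.

\begin{corollary}\label{rank}
Fix $\alpha\in(0,1)$, a ranking function for each $p$, and numbers $\kappa=\kappa_p\in(0,1/2]$ with $\kappa p\to\infty$. There are randomized bounds $\barFDP$ that satisfy \eqref{simul} for every $p$ and every distribution satisfying \eqref{pval}, and have the following property. Along any sequence of such distributions with
\begin{equation}\label{pure}
\E\,|\{j\notin N:u_j>1-\kappa\}|=o(\kappa p),
\end{equation}
we have, for every $c>0$,
\[
\max_{i\ge cp}\big(\barFDP(T_i)-\FDP(T_i)\big)_+\to0\quad\text{in probability}.
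\]
\end{corollary}

For knockoffs, take $\kappa=1/2$, and draw $u_j$ uniformly from $(0,1/2)$ if $D_j=1$ and from $(1/2,1)$ otherwise. Condition \eqref{pure} then reads $\E|M\setminus N|=o(p)$. With multiple knockoffs (Gimenez and Zou, 2019), one can use the randomized rank of each variable among its copies, and a smaller $\kappa$.

Condition \eqref{pure} does not require strong signals. It holds for every $\kappa_p\to0$ if the non-null p-values come from one-sided $z$-tests whose means are bounded below by a positive constant, however these tests depend on each other. Some condition of this kind is unavoidable, since a non-null p-value that behaves like a null one cannot be told apart from it.

One can stop the ranking at the largest $i$ with $\barFDP(T_i)\le q$. The selected set has FDP at most $q$ with probability at least $1-\alpha$. Under \eqref{pure}, with probability tending to one, it contains every $T_i$ with $i\ge cp$ and $\FDP(T_i)\le q-c$. In this sense the procedure does as well as an oracle that knows which hypotheses are null and uses the same ranking.

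\section{Limits of data-dependent closed testing}\label{sec:limits}

\subsection{The number of data-dependent sets}

For reference sets fixed in advance, Hoeffding's inequality and a union bound give errors $o(p)$ in one-sided models as long as $\log K=o(p)$. For data-dependent sets the threshold is lower.

In a one-sided model, deleting a few elements of $M$ at random barely changes its distribution. This allows an explicit procedure, which fits a vector $x\in\mathbb R^p$ to the deleted elements as they are put back. Its update is a standard one in online learning; compare Hardt and Rothblum (2010) and H\'ebert-Johnson et al.\ (2018). We write $x(R)=\sum_{j\in R}x_j$.

\begin{algo}[Estimates for one-sided models]\label{alg2}
\textbf{Input:} $M$ and the rule. \textbf{Parameters:} $J,h$.
\begin{enumerate}
\item Draw $L$ uniformly from $\{0,\dots,J-1\}$ and set $M_L=M$. For $l=L,\dots,1$, obtain $M_{l-1}$ by deleting each element of $M_l$ independently with probability $h$.
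\item Set $x=(1/2,\dots,1/2)$. For $l=0,\dots,L-1$, compute
\[
e_k=h^{-1}|(M_{l+1}\setminus M_l)\cap R_k(M_l)|-x(R_k(M_l)),\qquad k\le K,
\]
take the first $k$ that maximizes $|e_k|$, and add $e_k/p$ to $x_j$ for all $j\in R_k(M_l)$.
\item Return $\hat V_k=x(R_k(M))$, $k\le K$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{many}
Let $\alpha\in(0,1)$, and suppose that
\[
J=\bigg\lfloor\Big(\frac{\alpha\sqrt p}{30\log(6pK/\alpha)}\Big)^{1/2}\bigg\rfloor\ge1 .
\]
Put $h=\alpha/(3J\sqrt p)$ and $\eps=(32/(\alpha J))^{1/2}$. For every rule with $K$ sets and every model in $\cO_p$, Algorithm~\ref{alg2} satisfies $\Prob(\max_k|\hat V_k-V_k|\le\eps p)\ge1-\alpha$.
\end{theorem}

Thus $B_k=\hat V_k+\eps p$ is valid over $\cO_p$. If $\log K=o(\sqrt p)$, we can let $\alpha$ tend to zero slowly and still have $\eps\to0$. The condition on $K$ cannot be improved in order.

\begin{theorem}\label{lower}
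If $\log K_p/\sqrt p\to\infty$, there are rules with $K_p$ sets such that every bound that is valid over $\cO_p$ satisfies
\[
P_0\Big(\max_k(B_k-V_k)\ge p/7\Big)\ge1-\alpha-o(1).
\]
\end{theorem}

The rule lists those members of a random collection of candidate null sets that are compatible with the signs. The proof is a soft-covering argument (Wyner, 1975). Since $\cO_p\subseteq\cC_p$, the theorem also applies to bounds that are valid over $\cC_p$.

\subsection{The role of the non-null signs}

Say that a model has the \emph{weak} coin-flip property if the null signs are independent and uniform given $N$ alone. This is the form in which Li et al.\ (2024) state the assumption, and it suffices for their bounds. It does not suffice for tight data-dependent ones.

\begin{theorem}\label{weak}
There are rules with one set, and one-sided models $P_p'$, such that every bound that is valid over all models with the weak coin-flip property satisfies
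\[
P_p'(B_1-V_1\ge p/7)\ge1-\alpha-o(1).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

Under the coin-flip property, and with few negative non-null signs, the local tests can be adapted to any selection algorithm at no first-order cost. The algorithm must be specified in advance and must be available for rerunning. An informal choice by the analyst is covered by \eqref{simul}, but not by the tightness statements. Errors of order $o(p)$ are informative for sets of size proportional to $p$. For sparse problems, one can first restrict to candidates chosen from $Z$, and $p$ is then the number of candidates.

The value of $\Lambda$ given by our proof is astronomically large, and even Theorem~\ref{many} requires very large $p$. For this reason we report no simulations. Finding practical versions is the most important remaining problem.

Two further questions are open. We do not know whether $K$ can grow like $\exp(o(\sqrt p))$ when validity is required over all of $\cC_p$. Nor do we know whether the excess $B_k-V_k$ can be kept below $|M\setminus N|+o(p)$ in every coin-flip model, as it can for sets fixed in advance.

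\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. \emph{Combinatorica} 20.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.} 48.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.

Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.} 96.

Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167.

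Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.} 101.

Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. \emph{AISTATS}.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}.

H\'ebert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.

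Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.

Li, J., Maathuis, M. H. and Goeman, J. J. (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B} 86; arXiv:2212.12822.

Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.

Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with $m$-consistency. \emph{J. Mach. Learn. Res.} 25.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

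Perrot-Dock\`es, M., Blanchard, G., Neuvial, P. and Roquain, E. (2023). Selective inference for false discovery proportion in a hidden Markov model. \emph{TEST} 32.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\par}

\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Appendix A collects two facts about coin-flip models. Appendix B contains the proofs for Section~\ref{sec:main}, and Appendix C those for Section~\ref{sec:limits}.

\section{Two facts about coin-flip models}

Write $\eta_j=\Ind\{j\in N\}$ and $A^j=A\triangle\{j\}$. We abbreviate $A\cup\{j\}$ to $A\cup j$, and similarly for set differences. The coin-flip property says that
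\[
\E[\eta_jF(N,M)]=\E[\eta_jF(N,M^j)]\quad\text{for all $F$ and $j$.}
\]
We refer to a use of this identity as \emph{flipping $j$}. It implies that, for weights $g_j=g_j(N,M)$ that do not depend on $D_j$,
\begin{equation}\label{parts}
\E\sum_{j\in N\setminus M}g_j\{F(M)-F(M\cup j)\}=\E\Big[F(M)\sum_{j\in N}D_jg_j\Big].
\end{equation}
Also, $\E|\sum_{j\in N}D_j|\le\sqrt p$. For $P\in\cC_p$, let
\[
\pi(A)=\E(\eta\mid M=A),\qquad c_{ij}(A)=\mathrm{Cov}(\eta_i,\eta_j\mid M=A),\qquad \Gamma(P)=\frac1{p^2}\sum_{i,j}\E|c_{ij}(M)|.
\]

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] For $P\in\cC_p$, we have $p^{-2}\sum_{i,j}\E[\eta_i|\pi_j(M)-\pi_j(M^i)|]\le2\Gamma(P)$.
\item[(b)] For $P\in\cO_p$, we have $\Gamma(P)\le p^{-1/4}$. Moreover, $P(M=A\cup j)=\pi_j(A)P(M=A)$ for $j\notin A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi^i(A)=\E(\eta\mid M=A,\ i\in N)$. Then $c_{ij}=\pi_i(\pi_j^i-\pi_j)$, and flipping $i$ gives $\pi^i(A)=\pi^i(A^i)$.

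(a) We have $\E[\eta_i|\pi_j(M)-\pi^i_j(M)|]=\E|c_{ij}(M)|$. By flipping $i$, the same holds with $M^i$ in place of $M$ on the left. Apply the triangle inequality.

(b) For the identity, note that
\[
P(M=A\cup j)=P(M=A\cup j,\ j\in N)=P(M=A,\ j\in N).
\]
Next, let $H=\|\eta-\pi(M)\|^2\le p$ and $H_i=\|\eta-\pi^i(M)\|^2$. Flipping $i$ gives $\E[\eta_iD_iH_i]=0$. Furthermore,
\[
\E[\eta_i(H-H_i)\mid M]=\pi_i\|\pi^i-\pi\|^2 .
\]
This vanishes when $i\in M$, since then $i\in N$ almost surely. Hence
\[
\sum_{i,j}\E c_{ij}^2\le\sum_i\E\big[\pi_i\|\pi^i-\pi\|^2\big]=\E\Big[H\sum_{i\in N}D_i\Big]\le p^{3/2}.
\]
The Cauchy--Schwarz inequality gives $\Gamma(P)^2\le p^{-1/2}$.
\end{proof}

\section{Main proofs}

\subsection{Proof of Lemma~\ref{compare}}

Throughout, $\pi$ is the posterior mean under $P$. By Lemma~\ref{facts}(b), $0<\pi_j\le1$. We proceed in six steps.

\medskip\noindent\textbf{Step 1: Reveal the null status of random variables.}
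Let $(N,M)\sim Q$, and let $i_1,i_2,\dots$ be independent of it and i.i.d.\ uniform on $[p]$. The symbols $\E$ and $\Prob$ refer to this experiment. Put
\[
\xi_t=(i_1,\eta_{i_1},\dots,i_t,\eta_{i_t}),\qquad\rho^t(A)=\E(\eta\mid M=A,\ \xi_t).
\]
Given $\xi_t$, the law of $(N,M)$ is again in $\cC_p$, so we may flip signs in expressions that involve $\xi_t$. Below, $\rho^t$ is evaluated only at sets that differ from $M$ within $N$, where it is well defined almost surely. Let $c^t_{ij}=\mathrm{Cov}(\eta_i,\eta_j\mid M,\xi_t)$ and $\Gamma_t=p^{-2}\sum_{i,j}\E|c^t_{ij}|$.

The sequence $\rho^t(M)$ is a martingale. So $v(t)=p^{-1}\E\|\rho^t(M)\|^2\in[0,1]$ is nondecreasing, and
\[
v(t+1)-v(t)=\frac1{p^2}\sum_{i,j}\E\frac{(c^t_{ij})^2}{c^t_{ii}}\ge\Gamma_t^2,
\]
with $0/0=0$. Set $s_0=a$ and $s_{l+1}=s_l+s_l^6$. Some $l<a$ has $v(s_{l+1})-v(s_l)\le1/a$. Let $s=s_l$. Some $t\in[s,s+s^6)$ has $v(t+1)-v(t)\le s^{-6}$. For these $s$ and $t$,
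\begin{equation}\label{scales}
\frac1p\,\E\|\rho^t(M)-\rho^s(M)\|^2\le\frac1a,\qquad\Gamma_t\le s^{-3}.
\end{equation}
Note that $a\le s\le s_a$, and that $s_a$ depends only on $a$.

\medskip\noindent\textbf{Step 2: The log-likelihood ratio.}
Given $i_1,\dots,i_s$, let $q(A)$ be the $Q$-probability that $M=A$ and that $\eta_{i_1},\dots,\eta_{i_s}$ take the values recorded in $\xi_s$. Define
\[
f(A)=\log\frac{q(A)}{P(M=A)}.
\]
There are at most $2^s$ vectors of recorded values. Hence, for every real $y$ and every nonrandom function $F\ge0$,
\begin{equation}\label{change}
\E[F(M)\Ind\{f(M)\le y\}]\le2^se^y\,\E_PF(M).
\end{equation}
Let $j\in N\setminus M$. Restricting $q(M\cup j)$ to the event $\{j\in N\}$ and flipping $j$ gives $q(M\cup j)\ge\rho^s_j(M)q(M)$. With Lemma~\ref{facts}(b), we obtain almost surely
\begin{equation}\label{drift}
f(M\cup j)\ge f(M)+\lambda_j,\qquad\text{where }\lambda_j=\log\frac{\rho_j^s(M)}{\pi_j(M)}\ge-|\log\rho^s_j(M)| .
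\end{equation}

\noindent\textbf{Step 3: A slowly varying cutoff.}
Let $\chi(A)$ equal $1$ if $f(A)\le s$, equal $0$ if $f(A)\ge s+s^3$, and be linear in $f(A)$ in between. By \eqref{drift}, for $i\in N\setminus M$,
\[
\{\chi(M\cup i)-\chi(M)\}_+\le s^{-3}|\log\rho^s_i(M)|.
\]
We have $\E[\eta_i|\log\rho_i^s|]=\E[\rho_i^s|\log\rho_i^s|]\le1/e$. By \eqref{parts} with unit weights,
\[
\E\sum_{i\in N\setminus M}\{\chi(M)-\chi(M\cup i)\}\le\sqrt p .
\]
Since $|x|=x+2(-x)_+$, these facts give
\begin{equation}\label{cut}
\frac1p\,\E\sum_{i\in N\setminus M}|\chi(M)-\chi(M\cup i)|\le s^{-3}+p^{-1/2}.
\end{equation}

\noindent\textbf{Step 4: The favorable coordinates are balanced.}
For $j\in N$, define
\[
g_j(A)=\{\rho^t_j(A\setminus j)-\pi_j(A\setminus j)\}_+\in[0,1],\qquad Y=\frac1p\sum_{j\in N}D_jg_j(M).
\]
The weight $g_j$ does not depend on $D_j$. We claim that
\begin{equation}\label{balanced}
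\E[\chi(M)Y^2]\le3s^{-3}+o(1).
\end{equation}
Expand the square. The diagonal terms contribute at most $1/p$. For $i\ne j$, flipping $i$ reverses $D_i$ and leaves $g_i$ and $D_j$ unchanged. Therefore
\begin{align*}
\E[\eta_i\eta_jD_iD_jg_ig_j\chi]&\le\E\big[\eta_i\eta_j\Ind\{i\in M\}\,|\chi(M)g_j(M)-\chi(M^i)g_j(M^i)|\big]\\
&\le T^{(1)}_{ij}+T^{(2)}_{ij}+T^{(3)}_{ij},
\end{align*}
where
\begin{align*}
T^{(1)}_{ij}&=\E\big[\eta_i\Ind\{i\in M\}\,|\chi(M)-\chi(M^i)|\big],\\
T^{(2)}_{ij}&=\E\big[\eta_i\eta_j\Ind\{i\in M\}\,|\rho^t_j(M\setminus j)-\rho^t_j(M^i\setminus j)|\big],\\
T^{(3)}_{ij}&=\E\big[\chi(M)\Ind\{i\in M\}\,|\pi_j(M\setminus j)-\pi_j(M^i\setminus j)|\big].
\end{align*}
Flipping $i$ and using \eqref{cut} gives $p^{-2}\sum_{i\ne j}T^{(1)}_{ij}\le s^{-3}+p^{-1/2}$.

In $T^{(2)}_{ij}$, the events $j\in M$ and $j\notin M$ contribute equally, by flipping $j$. Thus
\[
T^{(2)}_{ij}\le2\E\big[\eta_i\Ind\{i\in M\}|\rho^t_j(M)-\rho^t_j(M^i)|\big]=\E\big[\eta_i|\rho^t_j(M)-\rho^t_j(M^i)|\big].
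\]
Lemma~\ref{facts}(a), applied given $\xi_t$, and \eqref{scales} give $p^{-2}\sum_{i\neq j}T^{(2)}_{ij}\le2\Gamma_t\le2s^{-3}$.

For $T^{(3)}_{ij}$, use $\chi\le\Ind\{f\le s+s^3\}$ and \eqref{change} to pass to $P$. Under $P$, every element of $M$ is null. So the contribution of $j\in M$ is at most that of $j\notin M$, by flipping $j$. As for $T^{(2)}_{ij}$, we obtain
\[
T^{(3)}_{ij}\le2^se^{s+s^3}\,\E_P\big[\eta_i|\pi_j(M)-\pi_j(M^i)|\big].
\]
By both parts of Lemma~\ref{facts}, $p^{-2}\sum_{i\ne j}T^{(3)}_{ij}\le2^{s+1}e^{s+s^3}p^{-1/4}$. This is $o(1)$ because $s\le s_a$. The claim \eqref{balanced} follows.

\medskip\noindent\textbf{Step 5: Bound the drift from both sides.}
Let $\varphi(x)=\max\{-s,\min\{x,s\}\}-s$. This function is nondecreasing and $1$-Lipschitz, takes values in $[-2s,0]$, and vanishes on $[s,\infty)$. Consider
\[
X=\frac1p\,\E\sum_{j\in N\setminus M}g_j(M)\{\varphi(f(M\cup j))-\varphi(f(M))\}.
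\]
By \eqref{parts}, $X=-\E[\varphi(f(M))Y]$. Since $|\varphi(f)|\le2s\sqrt\chi$, inequality \eqref{balanced} yields
\begin{equation}\label{upper}
X\le2s\{3s^{-3}+o(1)\}^{1/2}\le4a^{-1/2}+o(1).
\end{equation}

For a lower bound, define, for $j\notin M$,
\[
\Delta_j=\min\{1,\ \varphi(f(M)+\lambda_j)-\varphi(f(M))\},\qquad\gamma_j=\{\rho^s_j(M)-\pi_j(M)\}_+ ,
\]
with $\Delta_j=0$ if $\rho^s_j(M)=0$. Both are functions of $(M,\xi_s)$. By \eqref{drift},
\[
X\ge\frac1p\,\E\sum_{j\notin M}\eta_jg_j\Delta_j,\qquad\text{and}\qquad-|\log\rho_j^s|\le\Delta_j\le1 .
\]
Since $x\max\{1,\log^2x\}\le1$ on $(0,1]$, we have $\E[\eta_j\Ind\{j\notin M\}\Delta_j^2]\le1$. Also $|g_j-\gamma_j|\le|\rho_j^t-\rho^s_j|$ for $j\in N\setminus M$. By the Cauchy--Schwarz inequality and \eqref{scales}, replacing $g_j$ by $\gamma_j$ therefore changes the lower bound by at most $a^{-1/2}$. Conditioning on $(M,\xi_s)$ then gives
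\[
X\ge\frac1p\,\E\sum_{j\notin M}\rho_j^s\gamma_j\Delta_j-a^{-1/2}.
\]
If $\gamma_j>0$, then $\lambda_j>0$ and $\Delta_j\ge0$. If moreover $-s\le f(M)\le s-1$, then
\[
\Delta_j=\min\{1,\lambda_j\}\ge1-\pi_j/\rho^s_j=\gamma_j/\rho_j^s .
\]
Combining this with \eqref{upper},
\[
\frac1p\,\E\Big[\Ind\{-s\le f(M)\le s-1\}\sum_{j\notin M}\gamma_j^2\Big]\le5a^{-1/2}+o(1).
\]
If $M\in G$, then $f(M)\le a-1\le s-1$, because $q(A)\le Q(M=A)$. By \eqref{change}, $\Prob(f(M)<-s)\le(2/e)^s\le a^{-1/2}$. Another use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{over}
\frac1p\,\E\Big[\Ind\{M\in G\}\sum_{j\notin M}\gamma_j\Big]\le\{6a^{-1/2}+o(1)\}^{1/2}\le3a^{-1/4}+o(1).
\end{equation}

\noindent\textbf{Step 6: Return to the rule.}
Let $\tilde V_k=(p/s)\sum_{r\le s}\eta_{i_r}\Ind\{i_r\in R_k\}$, which is a function of $(M,\xi_s)$. Given $(N,M)$, the ratio $\tilde V_k/p$ is an average of $s$ i.i.d.\ indicators with mean $V_k/p$. The sub-Gaussian maximal inequality gives
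\[
\E\max_k|\tilde V_k-V_k|\le p\sqrt{\log(2K)/(2s)}.
\]
By Jensen's inequality, the same bound holds with $V_k$ replaced by $\E(V_k\mid M,\xi_s)=\sum_{j\in R_k}\rho_j^s$. Hence
\[
\E\max_k\Big|V_k-\sum_{j\in R_k}\rho_j^s\Big|\le p\sqrt{2\log(2K)/a}.
\]
Finally, $\sum_{j\in R_k}(\rho^s_j-\pi_j)\le\sum_{j\notin M}\gamma_j$ for every $k$. Together with \eqref{over}, this proves the lemma. \qed

\subsection{Proof of Proposition~\ref{core}}

Identify a randomized bound with a Markov kernel from the subsets of $[p]$ to $\{0,\dots,p\}^K$. These kernels form a polytope, and so does $\cO_p\times\cC_p$. The function
\[
\Psi(B;P,Q)=\alpha^{-1}Q(\exists k:B_k<V_k)+\eps^{-1}P(\exists k:B_k>V_k+\eps p)
\]
is affine in $B$ and in $(P,Q)$. It suffices to find one $B$ with $\Psi(B;P,Q)\le1$ for all $(P,Q)$. By the minimax theorem, it suffices to show that $\min_B\Psi(B;P,Q)\le1$ for each $(P,Q)$.

This minimum is continuous in $P$. Mixing $P$ with a small multiple of the global null model, which is one-sided, we may assume that every value of $M$ has positive probability. With $\pi$ and $G$ as in Lemma~\ref{compare}, take
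\[
B_k=\min\Big\{p,\ \Big\lfloor\sum_{j\in R_k}\pi_j(M)+\frac{\eps p}2\Big\rfloor\Big\}\ \text{ if }M\in G,\qquad B_k=p\ \text{ otherwise}.
\]
If $B_k<V_k$, then $M\in G$ and $V_k-\sum_{j\in R_k}\pi_j>\eps p/2$. By Lemma~\ref{compare} and Markov's inequality,
\[
Q(\exists k:B_k<V_k)\le\frac2\eps\Big\{3a^{-1/4}+\sqrt{2\log(2K)/a}+o(1)\Big\}.
\]
Under $P$, we have $P(M\notin G)\le e^{1-a}$. Given $M$, the variable $V_k$ has mean $\sum_{j\in R_k}\pi_j$ and variance at most $\sum_{i,j}|c_{ij}(M)|$. By Chebyshev's inequality and Lemma~\ref{facts}(b),
\[
P(\exists k:B_k>V_k+\eps p)\le e^{1-a}+4K\eps^{-2}p^{-1/4}.
\]
Choosing first $a$ and then $p$ large enough, in terms of $\alpha$, $\eps$ and $K$ alone, gives $\Psi\le1$. \qed

\subsection{Proof of Theorem~\ref{main}}

Take $\Lambda$ so large that Proposition~\ref{core} applies in dimension $\Lambda$ with parameters $(\alpha/2,\eps/2,K)$, and so that $2Ke^{-\Lambda\eps^2/8}\le\min\{\alpha,\eps\}/2$. Then step 3 of Algorithm~\ref{alg1} is feasible. The set $S$ is independent of $(N,M)$, so Hoeffding's inequality for sampling without replacement gives
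\begin{equation}\label{sample}
\Prob\Big(\max_k|V_k^S/\Lambda-V_k/p|>\eps/4\Big)\le\min\{\alpha,\eps\}/2 .
\end{equation}
Given $S$ and $M\setminus S$, the table in step 2 is fixed, and $(N\cap S,M\cap S)$ is a coin-flip model on $S$. Requirement (a) and \eqref{sample} imply \eqref{valid}.

The event $S\cap(M\setminus N)=\emptyset$ has probability at least $1-\Lambda\E|M\setminus N|/p$, and it is unchanged by flipping null signs. Conditioning on it as well makes the model on $S$ one-sided. Requirement (b) and \eqref{sample} imply \eqref{tight}. \qed

\subsection{Proof of Corollary~\ref{rank}}

\noindent\textbf{Step 1: Reduce to fair coins.}
Let $M=\{j:u_j>1-\kappa\}$ and $\omega=\kappa/(1-\kappa)\le1$. Let $U$ contain $M$, and each other index independently with probability $\omega$. For $j\in U$, complete $u_j$ to a pair with one entry in $(0,1-\kappa]$ and one in $(1-\kappa,1)$, drawing the missing entry uniformly. Let $Z'$ consist of $Z$, $U$, these pairs, and $(u_j)_{j\notin U}$. Then $Z'$ and $M$ determine $u$, and hence the ranking.

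For a null $j$, the joint density of the pair and the event $j\in U$ is $1/(1-\kappa)$ if $u_j$ is the upper entry. It is $\omega/\kappa=1/(1-\kappa)$ if $u_j$ is the lower entry. By \eqref{pval}, $(N\cap U,M)$ is therefore a coin-flip model on $U$ given $Z'$.

\medskip\noindent\textbf{Step 2: Construct the bound.}
For $2\le l\le p$ and $1\le k\le l$, let $\alpha_l=\alpha2^{-l}$ and $F_{lk}=T_{\lfloor kp/l\rfloor}\setminus M$. Given $Z'$, apply Theorem~\ref{main} on $U$ to the $l$ sets $F_{lk}\cap U$, with level $\alpha_l$ and $\eps=1/l$. Call the bounds $B_{lk}$. If $|U|<\Lambda_l=\Lambda(\alpha_l,1/l,l)$, put $B_{lk}=|U|$.

Given $(Z,u)$, the count $|N\cap F_{lk}\cap U|$ is binomial with success probability $\omega$. By Chebyshev's inequality, with probability at least $1-\alpha_l$,
\[
\big|\,\omega^{-1}|N\cap F_{lk}\cap U|-|N\cap F_{lk}|\,\big|\le d_l=\sqrt{lp/(\omega\alpha_l)}\quad\text{for all }k\le l .
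\]
Since $\sum_{l\ge2}2\alpha_l=\alpha$, the numbers $B_{lk}/\omega+d_l$ bound $|N\cap F_{lk}|$ for all $(l,k)$ with probability at least $1-\alpha$. Define $\barFDP$ by interpolating from all of them as in \eqref{interp}.

\medskip\noindent\textbf{Step 3: Tightness.}
Fix $l$ and assume \eqref{pure}, that is, $\E|M\setminus N|=o(\kappa p)$. Since $\kappa\le\omega$ and $\kappa p\to\infty$, we have $d_l=o(p)$, and $\omega p/2\le|U|\le3\omega p$ with probability tending to one. Apply \eqref{tight} given $Z'$. On the event $|U|\ge\omega p/2$, its last term has expectation at most $2\Lambda_l\E|M\setminus N|/(\omega p)=o(1)$. Hence, with probability at least $1-1/l-\alpha_l-o(1)$,
\[
B_{lk}/\omega+d_l\le|N\cap F_{lk}|+3p/l+2d_l\quad\text{for all }k\le l .
\]
For $i\ge p/l$, take the largest $k$ with $\lfloor kp/l\rfloor\le i$. Then $F_{lk}\subseteq T_i$, and $T_i\setminus F_{lk}$ contains at most $p/l+1+|M\setminus N|$ non-null variables. So on the event above,
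\[
i\{\barFDP(T_i)-\FDP(T_i)\}\le4p/l+2d_l+1+|M\setminus N|\quad\text{for all }i\ge p/l .
\]
Let $p\to\infty$ and then $l\to\infty$. \qed

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{many}}

Condition on $N$, so that $M$ is a uniform subset of $N$.

\medskip\noindent\textbf{Step 1: A common path.}
Give each $j\in N$ an independent uniform time $\tau_j\in(0,1)$. For $0\le l\le J$, let
\[
t_l=(1-h)^{J-l}/2,\qquad\tilde M_l=\{j\in N:\tau_j\le t_l\}.
\]
Given $L=l$, the sequences $(M_l,\dots,M_0)$ and $(\tilde M_l,\dots,\tilde M_0)$ are Markov chains with the same transition kernel. The Kullback--Leibler divergence of the law of $\tilde M_l$ from that of $M$ is at most $p(1-2t_l)^2\le p(Jh)^2=\alpha^2/9$. By Pinsker's inequality, the two sequences are within total variation distance $\alpha/3$.

Run all $J$ updates of step 2 along $\tilde M_0,\dots,\tilde M_J$. Let $x^l$ be the vector after $l$ updates, and put
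\[
d_{lk}=|N\cap R_k(\tilde M_l)|-x^l(R_k(\tilde M_l)).
\]
It suffices to show that $J^{-1}\sum_{l<J}\Prob(\max_k|d_{lk}|>\eps p)\le2\alpha/3$.

\medskip\noindent\textbf{Step 2: The noise.}
Write the quantity $e_k$ in update $l$ as $d_{lk}+\nu_{lk}$. Given $\tilde M_l$, each element of $N\setminus\tilde M_l$ enters $\tilde M_{l+1}$ independently with probability
\[
\frac{ht_{l+1}}{1-t_l}\in[h(1-2Jh),\,h].
\]
So the conditional mean of $\nu_{lk}$ has absolute value at most $2Jhp\le p/(2\sqrt J)$. Bernstein's inequality, for a binomial variable with mean at most $hp$ and the deviation $hp/(2\sqrt J)$, gives
\[
\Prob\big(|\nu_{lk}|>p/\sqrt J\big)\le2\exp\Big(-\frac{hp}{10J}\Big)=2\exp\Big(-\frac{\alpha\sqrt p}{30J^2}\Big)\le\frac{\alpha}{3pK}.
\]
Since $J\le p$, with probability at least $1-\alpha/3$ we have $|\nu_{lk}|\le p/\sqrt J$ for all $l<J$ and $k\le K$.

\medskip\noindent\textbf{Step 3: The total error.}
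Work on this event, and let $k_l$ be the index chosen in update $l$. With $d=d_{lk_l}$, $\nu=\nu_{lk_l}$ and $e=d+\nu$,
\[
\|\eta-x^{l+1}\|^2\le\|\eta-x^l\|^2-\frac{2ed-e^2}p=\|\eta-x^l\|^2-\frac{d^2-\nu^2}p .
\]
As $\|\eta-x^0\|^2=p/4$, summing gives $\sum_{l<J}d_{lk_l}^2\le5p^2/4$. The choice of $k_l$ implies $\max_k|d_{lk}|\le|d_{lk_l}|+2p/\sqrt J$. Therefore
\[
\sum_{l<J}\max_kd_{lk}^2\le\frac{21}2\,p^2 .
\]
So the fraction of $l<J$ with $\max_k|d_{lk}|>\eps p$ is at most $21/(2J\eps^2)\le\alpha/3$. \qed

\subsection{Proof of Theorem~\ref{lower}}

Choose $w=w_p$ with $w/\sqrt p\to\infty$, $w=o(p)$ and $K'=\lceil4p\,16^w\rceil\le K_p$ for large $p$. Then $\log K'=o(p)$. Let $\mathcal W$ be the set of integers $m$ with $|m-n/2|\le w$, where $n=\lfloor p/2\rfloor$.

A uniform $n$-subset of $[p]$ contains a given $m$-subset with probability $q_m=\binom nm/\binom pm$. For $m\in\mathcal W$ and large $p$, we have $q_m/q_{m+1}=(p-m)/(n-m)\in[1,4]$. So $H=\lceil p/q_{\max\mathcal W}\rceil$ satisfies
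\[
p\le Hq_m\le K'/2\qquad\text{for all }m\in\mathcal W .
\]

Draw independent uniform $n$-subsets $C_1,\dots,C_H$, and let $\ell(A)=|\{r:C_r\supseteq A\}|$. Let $Q$ be the one-sided model in which $N=C_r$ for a uniform index $r$. For $|A|\le n$,
\[
\frac{Q(M=A)}{P_0(M=A)}=\frac{\ell(A)}{Hq_{|A|}} .
\]
The count $\ell(A)$ is binomial. So for $|A|\in\mathcal W$ this ratio has mean $1$ and variance at most $1/p$ over the draw of the sets. Under both models, $|M|$ is binomial with parameters $n$ and $1/2$, and it lies in $\mathcal W$ with probability $1-o(1)$. We can therefore fix $C_1,\dots,C_H$ so that the laws of $M$ under $P_0$ and $Q$ are at total variation distance $o(1)$. Under both, the ratio at $M$ then lies in $[1/2,2]$ with probability $1-o(1)$, and hence so does the event $1\le\ell(M)\le K'$ hold.

If $\ell(M)\le K'$, let the rule list the sets $C_r\setminus M$ with $C_r\supseteq M$. Let all its other sets be empty. Under $Q$, one of the listed sets is $N\setminus M$ with probability $1-o(1)$. A valid bound thus satisfies
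\[
\max_kB_k\ge n-|M|=p/4+o(p)
\]
with probability at least $1-\alpha-o(1)$. This event involves only $M$ and the randomization, so the same holds under $P_0$.

Under $P_0$ and given $|M|=m\in\mathcal W$ and $M$ itself, $N\setminus M$ is a uniform $(n-m)$-subset of $[p]\setminus M$. Each listed set therefore has a hypergeometric $V_k$ with mean
\[
(n-m)^2/(p-m)=p/12+o(p).
\]
Hoeffding's inequality and a union bound over at most $K'$ sets give $\max_kV_k\le p/12+o(p)$ with probability $1-o(1)$. Since $1/4-1/12>1/7$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{weak}}

Reserve $z=\lceil p^{3/4}\rceil$ coordinates, and read their signs as an integer $b\in\{0,\dots,2^z-1\}$. On the other $p-z$ coordinates, use the construction of the previous proof with $w=p^{2/3}$, and keep its notation. Then $K'2^{-z}\to0$. Number the listed sets from $0$ to $\ell(M)-1$. The new rule returns the set with number $b\bmod\ell(M)$ if $1\le\ell(M)\le K'$, and the empty set otherwise.

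Let $P_p'$ extend $P_0$ by making the reserved coordinates null. This model is one-sided, and $b$ is uniform and independent of the rest. As before, $V_1\le p/12+o(p)$ with probability $1-o(1)$.

Let $Q'$ extend $Q$ by making the reserved coordinates non-null. If $\ell(M)\le K'$, draw $b$ uniformly among the integers for which the rule picks the true index $r$. Otherwise draw $b$ uniformly. Given $N$, the null signs are still independent and uniform, so $Q'$ has the weak coin-flip property.

Under $Q$ and given $M$, the true index is uniform on the list. Hence, under $Q'$, the conditional law of $b$ given $M$ is within total variation distance $K'2^{-z}$ of the uniform law. The full sign vectors under $P'_p$ and $Q'$ are therefore at total variation distance $o(1)$.

Under $Q'$, the rule returns $N\setminus M$ with probability $1-o(1)$. Validity forces $B_1\ge p/4-o(p)$ with probability at least $1-\alpha-o(1)$ under $Q'$, and thus also under $P_p'$. \qed

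\end{document}
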